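\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Maximally Robust Classifiers from Polynomially Many\\ Strongly Log-Concave Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
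Bubeck, Lee, Price and Razenshteyn (arXiv:1811.06418) used pseudorandom generators to argue that a task can admit a \emph{maximally} robust classifier and still defeat every efficient learner. We prove that this cannot happen when the data is a mixture of polynomially many strongly log-concave distributions. If some classifier, of any complexity, tolerates perturbations of size $\Omega(\sqrt n)$, then a classifier tolerating perturbations of size $\Omega(\sqrt n)$, with the same accuracy up to $O(1/n)$, can be learned in polynomial time. The components are unknown and nonparametric, and they may overlap arbitrarily. Under standard cryptographic assumptions the statement fails if (i) the number of components is superpolynomial, or (ii) the radius is lowered to $n^{1/2-\Omega(1)}$, even with one component per class.
\end{abstract}

\section{Introduction}
Can computational hardness explain adversarial examples on data that was not designed by a cryptographer? The goal of this paper is to answer this question, in the regime of maximal robustness, for a broad nonparametric model of clustered data.

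We first recall the setting. For a distribution $\cD$ on $\R^n\times\{0,1\}$, the \emph{robust error} of a classifier $f:\R^n\to\{0,1\}$ at Euclidean radius $r$ is
\[
\err_r(f)=\P_{(X,b)\sim\cD}\big(\exists z:\ |z-X|\le r,\ f(z)\ne b\big).
\]
When examples have size $O(\sqrt n)$, a classifier with small error at radius $\Omega(\sqrt n)$ is called \emph{maximally robust}. The papers \cite{BPR} and \cite{BLPR} (the latter is henceforth BLPR) list the possible reasons why one may fail to find a robust classifier:
\begin{enumerate}
\item[1.] There is none.
\item[1$'$.] There are some, but all of them are intractable to evaluate.
\item[2.] Finding one takes too many samples.
\item[3.] Finding one takes too much time.
\item[4.] An efficient algorithm exists and has been missed.
\end{enumerate}
BLPR argue that a maximally robust classifier excludes neither 1$'$ nor 3. Degwekar, Nakkiran and Vaikuntanathan \cite{DNV} noted that the trapdoor in BLPR is only known to withstand a constant number of flipped bits, and they established the intended conclusion from any one-way function. In these constructions the data is built from the output of a cryptographic primitive.

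We consider instead the following model. A \emph{cluster} is a $1$-strongly log-concave probability measure. That is, on some affine subspace of $\R^n$ it has density $e^{-|x|^2/2-U(x)}$, where $U$ is convex and may take the value $+\infty$. Point masses are clusters, and so are Gaussians with covariance at most $I$ conditioned on arbitrary convex sets. A sample from a cluster is typically within $O(\sqrt n)$ of its mean. We say that $\cD$ is a \emph{mixture of $k$ labelled clusters} if $\cD=\sum_{i\le k}w_i\,\mu_i\otimes\delta_{b_i}$ for some weights $w_i$, clusters $\mu_i$ and labels $b_i$. Mixtures of clusters are a basic instance of the data model in the law of robustness \cite{BS}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that for all $\eps\in(0,1)$ and $c\ge1$ there is an algorithm with the following guarantee. Given samples from any mixture of $k\le n^c$ labelled clusters in $\R^n$, it runs in time $n^{O_\eps(c)}$ and outputs a deterministic classifier $\hat f$, computable in time $n^{O_\eps(c)}$, such that with probability $1-O(1/n)$,
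\[
\err_{c_0\eps^6\sqrt n}(\hat f)\ \le\ \inf_f\,\err_{\eps\sqrt n}(f)+O(1/n).
\]
The infimum is over all classifiers, efficiently computable or not.
\end{theorem}

For such data, then, none of 1$'$, 2 and 3 prevents maximal robustness. We make no attempt to preserve the constant in the radius, and the exponent grows quickly with $1/\eps$. Section \ref{sec:hard} shows that neither the bound on $k$ nor the scale $\sqrt n$ can be dropped.

To our knowledge the theorem is new even for Gaussian clusters with unknown covariances. The known algorithms for arbitrary Gaussian mixtures are polynomial only for constant $k$ \cite{BDJKKV}, and the clustering algorithms for large $k$ in \cite{HL,KSS} need separated means. Here opposite classes may share any fixed number of moments. One also cannot begin by learning $\cD$ in total variation, since this is hard for Gaussian mixtures under lattice assumptions \cite{BRST}. The closest positive result for general robust classifiers that we know of is due to Lange, Marcussen and Vasilyan \cite{LMV}. It treats a single Gaussian marginal, where concentration of measure confines balanced classifiers to radius $O(1)$.

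The main difficulty is that the adversary can reach regions of probability $e^{-\Omega(n)}$, which polynomially many samples never visit. Our classifier adds noise to its input and asks which generative model explains the result best. This design is that of randomized smoothing \cite{CRK} and of diffusion classifiers \cite{LPDBP,CDS}. To reach radius $\Omega(\sqrt n)$, however, the answer has to be wrong with only exponentially small probability.

In Section \ref{sec:gen} we obtain this from a class of models that we call \emph{clipped generators}, which is all that is needed against hypothesis 1$'$. In Section \ref{sec:cum} we show that the generator of a cluster can be computed from very rough estimates of its cumulants. In Section \ref{sec:list} we find such estimates even when the cluster is an $n^{-O(1)}$ fraction of the data. Section \ref{sec:proof} completes the proof.

Throughout, $n$ is large in terms of $\eps$ and $c$, and constants in $O(\cdot)$ may depend on both. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|V\|=(\E|V|^2)^{1/2}$. Running time is counted in real arithmetic, with singular value decompositions and semidefinite programs solved in polynomial time. We use the standard facts \cite{BGL} that a cluster satisfies the Poincar\'e inequality $\Var(\varphi)\le\E|\nabla\varphi|^2$, and that $\P(\varphi\le\E\varphi-s)\le e^{-s^2/2}$ for $1$-Lipschitz $\varphi$.

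\section{Clipped generators and hypothesis 1$'$}\label{sec:gen}
Fix the parameters
\[
T=2\Big\lceil\frac{16}{\eps^2}\Big\rceil,\quad \eta=\frac{\eps}{1200\,T^2},\quad H=\Big\lceil\frac{100}{\eta^2}\Big\rceil^{-1},\quad h=H^3,\quad M=\frac Th,\quad t_j=jh,\quad \tau_j=\frac{\sqrt h}{1+t_j},
\]
and let $\rho=\eps\sqrt n/30=40\eta T^2\sqrt n$.

We begin with some known facts about stochastic localization \cite{Eldan}; see \cite{KL} for the pathwise point of view and \cite{MS} for Lipschitz estimates. Let $X$ be drawn from a cluster $\mu$, let $G$ be an independent Brownian motion, and let $Y_t=tX+G_t$, with natural filtration $(\cF_t)$. Given $\cF_t$, with $Y_t=y$, the law of $X$ is proportional to $e^{\ip{y,x}-t|x|^2/2}\mu(dx)$. This law has Poincar\'e constant at most $1/(1+t)$. Call its mean $a(t,y)$. Its covariance is $\nabla a(t,y)$, so $a(t,\cdot)$ is $1/(1+t)$-Lipschitz. The process $W$ defined by
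\begin{equation}\label{eq:sde}
dY_t=a(t,Y_t)\,dt+dW_t
\end{equation}
is an $(\cF_t)$-Brownian motion, and \eqref{eq:sde} determines $Y$ from the path $W$. We write $a_t=a_t(W)=a(t,Y_t)$. This is a martingale with $da_t=\nabla a(t,Y_t)\,dW_t$, and therefore
\begin{equation}\label{eq:mart}
\|X-a_t\|^2\le\frac n{1+t},\qquad \|a_s-a_t\|^2\le\frac{n(s-t)}{(1+t)^2}\quad(s\ge t).
\end{equation}
Suppose $Y,Y'$ solve \eqref{eq:sde} with driving paths whose difference has derivative $\beta$. Then $|Y_t-Y'_t|/(1+t)$ grows at rate at most $|\beta_t|/(1+t)$. By Cauchy--Schwarz, for $s\ge t$,
\begin{equation}\label{eq:lip}
|a(s,Y_s)-a(s,Y'_s)|\le\frac{|Y_t-Y'_t|}{1+t}+\Big(\int_t^s|\beta|^2\Big)^{1/2}.
\end{equation}

We now define a model of polynomial size for the process $(a_t)$. Let $\cH_M=\R^n$ and $\cH_j=\cH_{j+1}\otimes\R^{1+n}$. An element of $\cH_j$ is a pair $S=(S^0,S^1)$, where $S^0\in\cH_{j+1}$ and $S^1:\R^n\to\cH_{j+1}$ is a matrix. Let $\out(S)\in\R^n$ be obtained by taking the first component repeatedly. Let $\clip_j$ lower to $\tau_j$ all singular values of a matrix that exceed $\tau_j$. It is the Euclidean projection onto a convex set, so it is $1$-Lipschitz.

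A \emph{generator} is any $\theta\in\cH_0$. On inputs $\xi_1,\dots,\xi_M\in\R^n$ it computes
\[
S_0=\theta,\qquad S_{j+1}=S_j^0+\clip_j(S_j^1)\,\xi_{j+1},\qquad m^\theta_j(\xi)=\out(S_j).
\]
Without clipping this would evaluate a multi-affine polynomial one block of variables at a time. Clipping makes the evaluation stable, whatever $\theta$ is.

\begin{lemma}\label{lem:stable}
Let $(\xi_j,\delta_j)$ be square integrable and adapted to a filtration, with each $\xi_{j+1}$ standard Gaussian and independent of the past. For every generator $\theta$,
\[
\|m_j^\theta(\xi+\delta)-m_j^\theta(\xi)\|\le\sum_{i<j}\tau_i\|\delta_{i+1}\|.
\]
\end{lemma}
\begin{proof}
Let $\tilde S_j$ and $S_j$ be the states on inputs $\xi+\delta$ and $\xi$. Then
\[
\tilde S_{j+1}-S_{j+1}=\Big[(\tilde S_j^0-S_j^0)+\big(\clip_j\tilde S_j^1-\clip_jS_j^1\big)\xi_{j+1}\Big]+\clip_j(\tilde S_j^1)\,\delta_{j+1}.
\]
The bracket has squared norm $\|\tilde S_j^0-S_j^0\|^2+\|\clip_j\tilde S_j^1-\clip_jS_j^1\|^2\le\|\tilde S_j-S_j\|^2$. The last term has norm at most $\tau_j\|\delta_{j+1}\|$. Finally, $\out$ is a coordinate projection.
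\end{proof}

From now on $\xi_j=(W_{t_j}-W_{t_{j-1}})/\sqrt h$ and $m_j^\mu=a_{t_j}(W)$. We say that $\theta$ is \emph{good for $\mu$} if $\|m_j^\theta(\xi)-m_j^\mu\|\le\eta\sqrt n$ for all $j$. To find a good generator, define random elements $F_j\in\cH_j$ by
\[
F_M=a_T,\qquad F_j=\E\big[F_{j+1}\otimes(1,\xi_{j+1})\,\big|\,\cF_{t_j}\big].
\]
Then $\out(F_j)=m_j^\mu$, and $F_0$ is deterministic. Given $\cF_{t_j}$, the tensor $F_j$ lists the coefficients of $a_T$ against the orthonormal entries of $\bigotimes_{i>j}(1,\xi_i)$. By Bessel's inequality and \eqref{eq:lip},
\begin{equation}\label{eq:Flip}
F_j\text{ is a $1/(1+t_j)$-Lipschitz function of }Y_{t_j}.
\end{equation}
Given $\cF_{t_j}$, the law of $Y_{t_{j+1}}$ has Poincar\'e constant at most $h+h^2/(1+t_j)=h(1+t_{j+1})/(1+t_j)$. Hence
\begin{equation}\label{eq:var}
\Var\big(\ip{v,F_{j+1}}\,\big|\,\cF_{t_j}\big)\le\tau_j^2\quad\text{for all unit }v\in\cH_{j+1}.
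\end{equation}
By Bessel's inequality again, $F_j^1$ has operator norm at most $\tau_j$, so clipping leaves it unchanged.

\begin{lemma}\label{lem:exist}
Every $\theta$ with $|\theta-F_0|\le\frac45\eta\sqrt n$ is good for $\mu$.
\end{lemma}
\begin{proof}
The residual $Q_j=F_{j+1}-F_j^0-F_j^1\xi_{j+1}$ is orthogonal to $(1,\xi_{j+1})$ given $\cF_{t_j}$. Thus $\|Q_j\|^2=\|F_{j+1}\|^2-\|F_j\|^2$. Since $\clip_jF_j^1=F_j^1$, we also have
$\|S_{j+1}-F_{j+1}\|^2\le\|S_j-F_j\|^2+\|Q_j\|^2$. Summing,
\[
\|S_j-F_j\|^2\le|\theta-F_0|^2+\big(\|a_T\|^2-|F_0|^2\big).
\]
The term in parentheses is the squared distance from $a_T$ to the space $\cM$ of functions that are affine in each of $\xi_1,\dots,\xi_M$. We show that this distance is at most $2\sqrt{Hn}\le\eta\sqrt n/5$.

Consider the Euler scheme with the coarser step $H$,
\[
\bar Y_0=0,\qquad \bar Y_{i+1}=\bar Y_i+Ha(iH,\bar Y_i)+\sqrt H\zeta_{i+1},\qquad \zeta_i=(W_{iH}-W_{(i-1)H})/\sqrt H,
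\]
and let $\Psi=a(T,\bar Y_{T/H})$. By \eqref{eq:mart}, the quantity $e_i=\|\bar Y_i-Y_{iH}\|/(1+iH)$ satisfies
\[
e_{i+1}\le e_i+\frac{H\sqrt{Hn}}{(1+iH)(1+(i+1)H)}.
\]
This telescopes to $\|\Psi-a_T\|\le\sqrt{Hn}$.

Next, $\Psi$ is $\sqrt H/(1+iH)$-Lipschitz in $\zeta_i$, so $\|\nabla\Psi\|^2\le n\sum_{i\ge1}H/(1+iH)^2\le n$. Its Hermite components $\Psi_s$ therefore satisfy $\sum_ss\|\Psi_s\|^2\le n$. Each $\zeta_i$ is the normalized sum of $H^{-2}$ of the $\xi_j$. When $\Psi_s$ is written in the variables $\xi$, each of the $s$ indices of its coefficient tensor gains a sub-index with $H^{-2}$ values, on which the entries do not depend. Entries whose $s$ sub-indices are distinct give terms in $\cM$. So projecting onto $\cM$ loses at most a fraction $\min(1,s^2H^2)\le sH$ of $\|\Psi_s\|^2$. It follows that $\Psi$ is within $\sqrt{Hn}$ of $\cM$.
\end{proof}

For a random sequence $u$ put $\|u\|_*^2=\sum_{j<M}h\|u_j\|^2$. We compare clusters and generators by driving all of them with the same Brownian motion. This gives the pseudometric
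\[
\Delta(\theta,\theta')=T^{-1/2}\,\|m^\theta-m^{\theta'}\|_*,
\]
where either argument may be a generator or a cluster. For two clusters, some $j\ge M/2$ has $\|m_j^\mu-m_j^{\mu'}\|\le\sqrt2\,\Delta(\mu,\mu')$. By \eqref{eq:mart}, their Wasserstein distance $W_2(\mu,\mu')$ is then at most $\sqrt2\,\Delta(\mu,\mu')+2\sqrt{2n/T}$. In particular
\begin{equation}\label{eq:sep}
W_2(\mu,\mu')\ge\eps\sqrt n\quad\Longrightarrow\quad\Delta(\mu,\mu')\ge10\rho.
\end{equation}

A generator can also score an observed path $y=(y_0,\dots,y_M)$. Define recursively
\[
\hat\xi^\theta_{j+1}=\frac{y_{j+1}-y_j-h\,m_j^\theta(\hat\xi^\theta)}{\sqrt h},\qquad L_\theta(y)=\sum_{j=1}^M|\hat\xi_j^\theta|^2.
\]
The recursion makes sense because $m_j^\theta$ reads only its first $j$ inputs, and it runs in polynomial time. We write $L_\theta(Y)$ for the score of $(Y_{t_j})_j$. The next lemma is the heart of the paper. It turns accuracy in mean square into an exponentially small error probability, against an arbitrary competitor.

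\begin{lemma}\label{lem:key}
Let $\theta_0$ be good for $\mu$, and let $\theta$ be any generator with $\Delta(\theta,\mu)>\rho$. Then
\[
\P\big(L_\theta(Y)\le L_{\theta_0}(Y)\big)\le e^{-\eta^2n/2}.
\]
\end{lemma}
\begin{proof}
Suppose that this event $\mathcal E$ has larger probability, and work under $\P(\cdot\mid\mathcal E)$ for the rest of the proof. By F\"ollmer's representation of relative entropy \cite{Lehec}, there is an adapted process $\beta$ such that $W'=W-\int\beta$ is an $(\cF_t)$-Brownian motion and
\[
\E\int_0^T|\beta_t|^2dt=2\log(1/\P(\mathcal E))\le\eta^2n.
\]
Let $\xi'$ be the normalized increments of $W'$, and now let $m_j^\mu=a_{t_j}(W')$. By \eqref{eq:sde},
\[
\frac{Y_{t_{j+1}}-Y_{t_j}}{\sqrt h}=\xi'_{j+1}+\sqrt h\,(m_j^\mu+r_j),\qquad r_j=\frac1h\int_{t_j}^{t_{j+1}}\big(a_s(W)-a_{t_j}(W')+\beta_s\big)ds.
\]
We have $\|a_s(W)-a_s(W')\|\le\eta\sqrt n$ by \eqref{eq:lip}, and $\|a_s(W')-a_{t_j}(W')\|\le\sqrt{hn}\le\eta\sqrt n$ by \eqref{eq:mart}. Hence $\|r\|_*\le3\eta\sqrt{Tn}$. For any generator $\phi$ we can therefore write
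\[
\hat\xi_{j+1}^\phi=\xi'_{j+1}+\sqrt h\,u_j^\phi,\qquad u_j^\phi=m_j^\mu+r_j-m_j^\phi(\hat\xi^\phi).
\]
All these variables are square integrable, since $|S_{j+1}|\le|S_j|+\tau_j|\hat\xi^\phi_{j+1}|$. Lemma \ref{lem:stable} and Cauchy--Schwarz give
\begin{equation}\label{eq:feedback}
\|m_j^\phi(\hat\xi^\phi)-m_j^\phi(\xi')\|\le s_j^\phi:=\sum_{i<j}\frac{h\|u_i^\phi\|}{1+t_i}\le\sqrt2\,\|u^\phi\|_*.
\end{equation}

First take $\phi=\theta_0$ and drop the superscript. Goodness is a property of functionals of a Brownian motion, so it applies to $W'$. Thus $\|u_j\|\le v_j+s_j$, where $v_j=\|r_j\|+\eta\sqrt n$ and $\|v\|_*\le4\eta\sqrt{Tn}$. Substituting into the definition of $s_{j+1}$,
\[
\frac{s_{j+1}}{1+t_{j+1}}\le\frac{s_j}{1+t_j}+\frac{h\,v_j}{(1+t_j)(1+t_{j+1})}.
\]
By Cauchy--Schwarz, $s_j\le(1+T)\|v\|_*$ for all $j$. Therefore
\[
\|u^{\theta_0}\|_*\le\big(1+\sqrt T(1+T)\big)\|v\|_*\le12\eta T^2\sqrt n.
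\]

Now compare the two scores. The difference $u_j^\theta-u_j^{\theta_0}$ is $\cF_{t_j}$-measurable, so it is orthogonal to $\xi'_{j+1}$. As we have conditioned on $\mathcal E$,
\[
0\ge\E\big[L_\theta(Y)-L_{\theta_0}(Y)\big]=\|u^\theta\|_*^2-\|u^{\theta_0}\|_*^2.
\]
Finally, \eqref{eq:feedback} with $\phi=\theta$ yields
\[
\sqrt T\,\Delta(\theta,\mu)\le\|m^\theta(\xi')-m^\theta(\hat\xi^\theta)\|_*+\|r-u^\theta\|_*\le(\sqrt{2T}+1)\|u^\theta\|_*+\|r\|_*.
\]
So $\Delta(\theta,\mu)\le36\eta T^2\sqrt n+3\eta\sqrt n\le\rho$, a contradiction.
\end{proof}

Every cluster thus has a description of polynomial size which recognizes its noisy samples with exponentially small error. Section \ref{sec:proof} turns any list containing such descriptions into a robust classifier. It remains to learn the list.

\section{Generators and cumulants}\label{sec:cum}
When clusters overlap, we cannot hope to estimate the moments of one of them precisely. The point of this section is that errors as large as $n^{\Omega(1)}$ do no harm, provided they are measured on cumulants.

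For a tensor $U$ of order at least two, let $|U|_\flat$ be the largest operator norm of a matrix obtained by splitting its indices into two nonempty groups. Note that $|U|_\flat\le|U|$, and that $|I|_\flat=1$ while $|I|=\sqrt n$. The following observation is in the spirit of \cite{MiSp}.

\begin{lemma}\label{lem:flat}
Let $U\circ V$ be a contraction of $U$ with $V$ along at least one index, which leaves each of them with at least one free index. Then $|U\circ V|_\flat\le|U|_\flat|V|_\flat$ and $|U\circ V|\le\min(|U||V|_\flat,\,|U|_\flat|V|)$.
\end{lemma}
\begin{proof}
The second bound is the usual one for a product of matrices. For the first, split the free indices into inputs and outputs. Some free index of $U$ and some free index of $V$ lie on different sides, say $U$ has an input and $V$ has an output. View $U$ as a map from its inputs to its other indices, and $V$ as a map from its other indices to its outputs. The matrix of $U\circ V$ is the product of these two maps, each tensored with an identity.
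\end{proof}

Let $\kappa_a$ be the cumulant tensors of $X\sim\mu$, so that $\log\E e^{\ip{z,X}}=\sum_{a\ge1}\ip{\kappa_a,z^{\otimes a}}/a!$. Given any symmetric tensors $\hat\kappa_1,\hat\kappa_2,\dots$, define symmetric tensor-valued polynomials $\hat A_a$ by the formal identity
\[
\sum_{a\ge0}\frac{\ip{\hat A_a(x),z^{\otimes a}}}{a!}=\exp\Big(\ip{x,z}-\sum_{a\ge1}\frac{\ip{\hat\kappa_a,z^{\otimes a}}}{a!}\Big).
\]
For $\hat\kappa=\kappa$ these are the \emph{Appell polynomials} $A_a$ of $X$. Multiplying generating functions and taking expectations gives the classical \emph{diagram formula} \cite{GS}:
\begin{equation}\label{eq:diagram}
\E\big[\hat A_{a_1}(X)\otimes\dots\otimes\hat A_{a_s}(X)\big]=\sum_\pi\bigotimes_{B\in\pi}\kappa_B.
\end{equation}
Here $\pi$ runs over the partitions of all $a_1+\dots+a_s$ indices. We set $\kappa_B=\kappa_{|B|}$ if the block $B$ meets at least two factors, and $\kappa_B=\kappa_{|B|}-\hat\kappa_{|B|}$ otherwise.

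\begin{lemma}\label{lem:cumflat}
For every $a\ge2$ there is a constant $C_a$ such that $|\kappa_a|_\flat\le C_a$ for every cluster.
\end{lemma}
\begin{proof}
For symmetric $U$ and $a\ge1$, the polynomial $\ip{U,A_a}$ has mean zero, and its $i$-th partial derivative is $a\ip{U(e_i,\cdot),A_{a-1}}$. The Poincar\'e inequality and induction give $\|\ip{U,A_a(X)}\|\le a!\,|U|$. So for $a,b\ge1$ the matrix $\E[A_a\otimes A_b]$ has operator norm at most $a!\,b!$. By \eqref{eq:diagram} it equals $\kappa_{a+b}$ plus tensor products of lower cumulants, each of which has indices on both sides. Conclude by induction on $a+b$.
\end{proof}

We also need the following recent theorem, announced by Bizeul and Klartag. We state it in rescaled form.

\begin{theorem}[{\cite[Theorem 1.1]{Jackson}}]\label{thm:jackson}
Let $Z$ have density $e^{-V}$ on $\R^n$ with $\nabla^2V\succeq I/s$. For every Lipschitz $\varphi:\R^n\to\R$ and every $d$, there is a polynomial $p$ of degree at most $d$ with $\E(\varphi-p)^2(Z)\le\frac s{d+1}\,\E|\nabla\varphi(Z)|^2$.
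\end{theorem}

\begin{lemma}\label{lem:fromcum}
There are constants $d,K$ depending only on $\eps$, and a polynomial-time map from tensors $\hat\kappa_1,\dots,\hat\kappa_{2d}$ to a generator $\hat\theta$, with the following property. For every cluster $\mu$, if $|\hat\kappa_a-\kappa_a|\le n^{1/(4K)}$ for all $a\le2d$, then $\hat\theta$ is good for $\mu$.
\end{lemma}
\begin{proof}
We approximate $F_0$ in three steps and then apply Lemma \ref{lem:exist}.

\emph{Step 1: polynomials.} Let $d=\lceil25(M+1)^2/\eta^2\rceil$, and let $\Pi_j$ be the orthogonal projection onto polynomials of degree at most $d$ in $Y_{t_j}$. In particular $\Pi_0=\E$. With $g_j=(G_{t_j}-G_{t_{j-1}})/\sqrt h$, define
\[
P_M=\Pi_MX=\Pi_MF_M,\qquad P_j=\Pi_j\big[P_{j+1}\otimes(1,g_{j+1})\big].
\]
The potential of $Y_t$ has Hessian $I/t-\nabla a(t,\cdot)\succeq I/(t+t^2)$. Applying Theorem \ref{thm:jackson} to each coordinate of $F_j$ and using \eqref{eq:Flip}, we get $\|F_j-\Pi_jF_j\|^2\le n/(d+1)$.

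Next we compare $g$ with $\xi$. The vector
\[
e=\E[g_{j+1}-\xi_{j+1}\mid\cF_{t_{j+1}}]=h^{-1/2}\int_{t_j}^{t_{j+1}}(a_s-a_{t_{j+1}})\,ds
\]
has mean zero given $\cF_{t_j}$, and $\|e\|\le h\sqrt n$ by \eqref{eq:mart}. Applying \eqref{eq:var} and Cauchy--Schwarz to each coordinate of $e$,
\[
\big\|\E[F_{j+1}\otimes(g_{j+1}-\xi_{j+1})\mid\cF_{t_j}]\big\|\le\tau_j\|e\|\le h^{3/2}\sqrt n.
\]
The map $V\mapsto\E[V\otimes(1,g_{j+1})\mid\cF_{t_j}]$ is a contraction by Bessel's inequality. So the errors add up, and
\[
|P_0-F_0|\le(M+1)\sqrt{n/(d+1)}+T\sqrt{hn}\le\tfrac25\eta\sqrt n.
\]

\emph{Step 2: linear algebra.} Replacing $X$ by $X-\kappa_1$ in the definition of $P_M$ only subtracts $\kappa_1$ from the coordinate $\out(P_0)$. We do so, and add $\hat\kappa_1$ back at the end.

For $1\le j\le M$ let $Z_j=Y_{t_j}/t_j$, and let $Z_{M+1}=X$. For $j\le M$, the cumulants of $Z_j$ are those of $X$, except that $\kappa_2$ becomes $\kappa_2+I/t_j$. Represent a polynomial $p$ in $Z_j$ by its symmetric coefficients $U=(U_0,\dots,U_d)$ in the Appell polynomials of $Z_j$. Let $\Gamma_j$ be the Gram operator, so that $\E p(Z_j)^2=\ip{U,\Gamma_jU}$. By \eqref{eq:diagram} and Lemma \ref{lem:cumflat}, $\Gamma_j\preceq O(1)I$. For $j\le M$, the Hermite expansion in the noise $Z_j-X$ and Jensen's inequality give
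\[
\E p(Z_j)^2\ge\sum_a\frac{|\E\nabla^ap(Z_j)|^2}{a!\,t_j^a}=\sum_a\frac{a!\,|U_a|^2}{t_j^a},
\]
so $\Gamma_j\succeq T^{-d}I$.

The vector $Z_j$ equals $Z_{j+1}$ plus independent Gaussian noise. By the generating function, conditioning on $Z_{j+1}$ maps the Appell polynomials of $Z_j$ to those of $Z_{j+1}$. Hence, for $1\le j\le M$, the projection $\Pi_j$ acts on the coefficients of a polynomial in $Z_{j+1}$ as $\Gamma_j^{-1}\Gamma_{j+1}$. The projection $\Pi_0$ extracts $U_0$. Gaussian integration by parts gives
\[
\Pi_j\big[p(Z_{j+1})\otimes g_{j+1}\big]=\frac{\sqrt h}{t_{j+1}}\,\Pi_j\big[\nabla p(Z_{j+1})\big],
\]
and $\nabla$ multiplies $U_a$ by $a$ and turns one of its indices into an output index.

Thus $P_0$ is obtained from the coefficient $U_1=I$ of $X-\kappa_1$, which has norm $\sqrt n$, by $O(1)$ linear maps of norm $O(1)$. Replace each $\Gamma_j^{-1}$ by a polynomial in $\Gamma_j$ that approximates $1/x$ uniformly on $[T^{-d},O(1)]$. For a suitable polynomial depending only on $\eps$, the result $\tilde P$ satisfies $|\tilde P-P_0|\le\eta\sqrt n/5$.

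\emph{Step 3: perturbation.} Expand every $\Gamma_j$ by \eqref{eq:diagram}; only blocks with indices on both sides contribute. Each of the $2^M$ tensors that make up $\tilde P\in\cH_0$ becomes a fixed linear combination of $O(1)$ terms of the following form. Start from the matrix $I$. At most $K=O_\eps(1)$ times, contract the current tensor with some $\kappa_a$, $2\le a\le2d$, along some but not all of the indices of $\kappa_a$. Indices may be permuted along the way. The output index of the starting matrix is never contracted, so Lemma \ref{lem:flat} applies to every contraction.

Define $\hat\theta$ by the same expression with $\hat\kappa$ in place of $\kappa$, and add $\hat\kappa_1$ to its $\out$ coordinate. Put $R=n^{1/(4K)}$. By Lemma \ref{lem:cumflat}, both $\kappa_a$ and $\hat\kappa_a$ have $\flat$-norm $O(R)$. Replace the factors of a term one at a time. By Lemma \ref{lem:flat}, each replacement changes the term by at most $O(R^{K-1})\,|\hat\kappa_a-\kappa_a|=O(n^{1/4})$ in Euclidean norm. Altogether $|\hat\theta-F_0|\le\frac35\eta\sqrt n+O(n^{1/4})\le\frac45\eta\sqrt n$.
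\end{proof}

\section{Cumulants and list decoding}\label{sec:list}
We estimate the cumulants one order at a time, by list-decodable mean estimation with sum-of-squares moment bounds \cite{HL,KSS}. For forms $p,p'$ in a variable $v$, write $p\preceq p'$ if $p'-p$ is a sum of squares. A \emph{pseudo-expectation} is a linear functional $\pE$ on forms of degree $2q$ which is nonnegative on squares and has $\pE|v|^{2q}=1$. Evaluation at a unit vector is an example. Optimizing over pseudo-expectations is a semidefinite program. Also $|\pE v^{\otimes2q}|\le1$, since this tensor is a positive semidefinite matrix of trace one.

\begin{lemma}\label{lem:sos}
Let $X$ be drawn from a cluster, let $R\ge1$, and suppose that $|\hat\kappa_i-\kappa_i|\le R$ for all $i\le a$. Then
$\E\ip{v,\hat A_a(X)}^{2q}\preceq(CR^a)^{2q}|v|^{2q}$, where $C$ depends only on $a$ and $q$.
\end{lemma}
\begin{proof}
By \eqref{eq:diagram}, the left side is a sum of a bounded number of contractions of $2q$ copies of $v$ with tensors $\kappa_B$. Fix one of them, and absorb each $\kappa_B$ into the first copy of $v$ that it meets. This applies a linear map to that copy. The map has norm at most $R$ if $B$ meets no other copy, and at most $C_{|B|}$ otherwise. We are left with tensors $U_1,\dots,U_{2q}$, linear in $v$, such that $|U_s|^2\preceq\Lambda^2|v|^2$ with $\Lambda=O(R^a)$. Every remaining contraction joins two different $U_s$.

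Lagrange's identity gives $|U\circ V|^2\preceq|U|^2|V|^2$ for a contraction of two tensors along any set of indices. Contract $U_1,\dots,U_q$ one after another into a tensor $V_1$, and the remaining ones into $V_2$. Then $|V_1|^2,|V_2|^2\preceq\Lambda^{2q}|v|^{2q}$, and our term is $\ip{V_1,V_2}\preceq\frac12(|V_1|^2+|V_2|^2)$.
\end{proof}

Guarantees like the next one are known \cite{KSS}. We can afford a long list, which allows a short proof. It combines the filter on pairs from \cite{DKKPP} with dependent random choice \cite{FS}.

\begin{lemma}\label{lem:decode}
Fix integers $q,\ell$. Let $\Phi_1,\dots,\Phi_N\in\R^p$ and $\sigma>0$ be given. Suppose that there are an unknown set $S\subset[N]$ with $|S|\ge\alpha N$ and an unknown $m\in\R^p$ such that
$\sum_{i\in S}\pE\ip{v,\Phi_i-m}^{2q}\le|S|\sigma^{2q}$ for every pseudo-expectation. In time $\mathrm{poly}(N^\ell,p^q)$ one can output at most $N^\ell$ vectors such that, with probability $1-4\ell/n$, one of them is within
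\[
3\sigma\big(2n\,\alpha^{-2}(4N)^{1/\ell}\big)^{1/(2q)}
\]
of $m$.
\end{lemma}
\begin{proof}
Start with the set $E=[N]^2$ of all ordered pairs. A pseudo-expectation gives the pair $(i,j)$ the score $\pE\ip{v,\Phi_i-\Phi_j}^{2q}\ge0$. While some pseudo-expectation gives $E$ a total score above $nN^2(2\sigma)^{2q}$, delete one pair, chosen with probability proportional to its score. At the end, for each tuple $(i_1,\dots,i_\ell)$, output the average of $\Phi_j$ over
\[
J=\{j:(i_1,j),\dots,(i_\ell,j)\in E\},
\]
if this set is nonempty.

Nonnegative binary forms are sums of squares, so $(x-y)^{2q}\preceq2^{2q-1}(x^{2q}+y^{2q})$. The total score of $S^2$ is therefore always at most $|S|^2(2\sigma)^{2q}$. Each of the at most $N^2$ deletions hits $S^2$ with probability at most $|S|^2/(nN^2)$. By Markov's inequality, with probability $1-4\ell/n$ at most $|S|^2/(4\ell)$ pairs of $S^2$ are deleted. Assume this.

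Let $\beta=(4N)^{-1/\ell}$ and $S_j=\{i\in S:(i,j)\in E\}$. Choose $i_1,\dots,i_\ell$ independently and uniformly from $S$. Then $\E|S\setminus J|\le|S|/4$, so $|J|\ge|S|/2$ with probability at least $1/2$. The probability that $J$ contains some $j$ with $|S_j|<\beta|S|$ is at most $N\beta^\ell=1/4$. Hence there is a tuple for which $|J|\ge|S|/2$ and $|S_j|\ge\beta|S|$ for all $j\in J$.

For this tuple, draw $j$ uniformly from $J$ and then $i$ uniformly from $S_j$. Each pair has probability at most $2/(\beta|S|^2)$, and each $i$ has probability at most $1/(\beta|S|)$. So for every unit vector $v$,
\[
\E\ip{v,\Phi_j-\Phi_i}^{2q}\le\frac{2n}{\alpha^2\beta}(2\sigma)^{2q},\qquad\E\ip{v,\Phi_i-m}^{2q}\le\frac{\sigma^{2q}}\beta.
\]
The triangle inequality and Jensen's inequality give the claimed bound on $|\E\Phi_j-m|$.
\end{proof}

Call a cluster of $\cD$ \emph{heavy} if its weight is at least $n^{-c-1}$. The other clusters have total weight at most $1/n$.

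\begin{proposition}\label{prop:list}
From unlabelled samples, in time $n^{O_\eps(c)}$, one can compute a list $\Theta$ of generators which, with probability $1-e^{-\Omega(n)}$, contains a good generator for every heavy cluster.
\end{proposition}
\begin{proof}
Take $d,K$ from Lemma \ref{lem:fromcum} and set
\[
\gamma=\frac1{8K(2d)!},\qquad q=\lceil10c/\gamma\rceil,\qquad\ell=\lceil12d/\gamma\rceil,\qquad N=n^{6dq},\qquad\alpha=\tfrac12n^{-c-1}.
\]
Let $R_0=1$ and $R_a=R_{a-1}^an^\gamma$. Then $R_a=n^{\gamma\,a!\sum_{i=1}^a1/i!}\le n^{2\gamma a!}$, so $R_{2d}\le n^{1/(4K)}$.

We keep a list of candidates $(\hat\kappa_1,\dots,\hat\kappa_{a-1})$, starting with the empty one. In round $a=1,\dots,2d$, draw $N$ fresh samples $x_i$. For each candidate compute $\Phi_i=\hat A_a(x_i)$ with $\hat\kappa_a$ set to zero. Apply Lemma \ref{lem:decode} with $\sigma=(C+1)R_{a-1}^a$, where $C$ comes from Lemma \ref{lem:sos}. Extend the candidate by each output, taken as $\hat\kappa_a$.

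Fix a heavy cluster, and suppose that some candidate is within $R=R_{a-1}$ of each of its first $a-1$ cumulants. Let $S$ index the samples drawn from this cluster. Then $|S|\ge\alpha N\ge n^{4dq+1}$, except with exponentially small probability. The tensor $V_i=\Phi_i-\kappa_a$ equals $\hat A_a(x_i)$ with $\hat\kappa_a=\kappa_a$, so Lemma \ref{lem:sos} applies to it for $i\in S$. Used coordinatewise with $2q$ in place of $q$, that lemma gives $\E|V_i|^{4q}=O(n^{4dq}R^{4aq})$. By Chebyshev's inequality, the average of $V_i^{\otimes2q}$ over $S$ is within $R^{2aq}$ of its mean with probability $1-O(1/n)$.

Together with Lemma \ref{lem:sos} and $|\pE v^{\otimes2q}|\le1$, this verifies the hypothesis of Lemma \ref{lem:decode} with $m=\kappa_a$. So with probability $1-O(1/n)$, some output is within
\[
O\big(R^a\,n^{(2c+3)/(2q)}\,n^{3d/\ell}\big)=O(R^an^{\gamma/2})\le R_a
\]
of $\kappa_a$.

After $2d$ rounds there are at most $N^{2d\ell}=n^{O_\eps(c)}$ candidates, and we apply Lemma \ref{lem:fromcum} to each. A given heavy cluster gets a good generator with probability at least $1/2$. Repeat the whole procedure $n$ times and take the union of the lists.
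\end{proof}

\section{Robust classifiers from a list of generators}\label{sec:proof}
We now prove Theorem \ref{thm:main}. Fix a list $\Theta$ as in Proposition \ref{prop:list}. Most of its elements may be meaningless, but Lemma \ref{lem:key} allows for that. For $x\in\R^n$ and a Brownian path $G$, define
\[
\vartheta(x,G)=\mathop{\mathrm{argmin}}_{\theta\in\Theta}\ L_\theta\big((t_jx+G_{t_j})_{j\le M}\big),
\]
with ties broken in a fixed order.

\paragraph{The map $\vartheta$ is robust.} Let $\mu_i$ be heavy, and let $\pi_i(x)=\P_G(\Delta(\vartheta(x,G),\mu_i)>\rho)$. Lemma \ref{lem:key} and a union bound give $\E_{\mu_i}\pi_i\le|\Theta|e^{-\eta^2n/2}$. Call $x$ \emph{typical} for $\mu_i$ if $\pi_i(x)\le e^{-\eta^2n/4}$ and $x$ is within $n/2$ of the mean of $\mu_i$. By Markov's inequality, a sample of $\mu_i$ is typical with probability $1-O(1/n)$.

The likelihood ratio between the paths with drifts $z$ and $x$ has second moment $e^{T|z-x|^2}$. By Cauchy--Schwarz, if $x$ is typical and $|z-x|\le\eta\sqrt{n/(8T)}$, then
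\begin{equation}\label{eq:smooth}
\pi_i(z)\le\sqrt{\pi_i(x)}\;e^{T|z-x|^2/2}\le e^{-\eta^2n/16}\le\tfrac14.
\end{equation}

\paragraph{Opposite labels are far apart.} Let $f$ be any classifier, and let $\Omega_b$ be the set of $x$ such that $f=b$ on the ball of radius $\eps\sqrt n$ around $x$. The sets $\Omega_0$ and $\Omega_1$ are at distance at least $2\eps\sqrt n$. Say that a heavy cluster $\mu_i$ is \emph{kept by $f$} if $\mu_i(\Omega_{b_i})\ge1/n$. The kept clusters have total weight at least $1-\err_{\eps\sqrt n}(f)-2/n$.

By concentration, the mean distance from a sample of a kept cluster to $\Omega_{b_i}$ is at most $\sqrt{2\log n}$. So two kept clusters with opposite labels are at Wasserstein distance at least $2\eps\sqrt n-2\sqrt{2\log n}\ge\eps\sqrt n$. By \eqref{eq:sep}, they are at $\Delta$-distance at least $10\rho$.

\paragraph{Labelling the list.} We use a conflict graph, as in \cite{BCM,YRWC}. Let $\nu$ be the law of $(\vartheta(X,G),b)$ for $(X,b)\sim\cD$. Estimate it to $\ell_1$ error $1/n$ from $n^4|\Theta|$ fresh samples. By simulation, also compute estimates $\hat\Delta$ of all distances within $\Theta$, to error $\rho/2$. Polynomially many runs suffice, because $m_j^\theta(\xi)$ always lies within $\sum_i|\xi_i|$ of the fixed vector $\out(\theta)$. Both steps succeed with probability $1-O(1/n)$.

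Join $(\theta,0)$ to $(\theta',1)$ if $\hat\Delta(\theta,\theta')<7\rho$. This graph is bipartite, so a minimum cut computation finds an independent set $\mathcal I$ of maximum estimated $\nu$-weight. Set $\lambda(\theta')=0$ if $\hat\Delta(\theta',\theta)\le3\rho$ for some $(\theta,0)\in\mathcal I$, and $\lambda(\theta')=1$ otherwise. Elements of $\mathcal I$ with opposite labels are at distance at least $6.5\rho$. Therefore
\begin{equation}\label{eq:label}
(\theta,b)\in\mathcal I\ \text{ and }\ \Delta(\theta',\theta)\le2\rho\quad\Longrightarrow\quad\lambda(\theta')=b.
\end{equation}

Let $\mathcal I_f$ consist of all $(\theta,b_i)$ such that $\mu_i$ is kept by $f$ and $\Delta(\theta,\mu_i)\le\rho$. Opposite labels in $\mathcal I_f$ are at distance at least $8\rho$, so $\mathcal I_f$ is independent. Hence, for every $f$,
\[
\nu(\mathcal I)\ge\nu(\mathcal I_f)-O(1/n)\ge1-\err_{\eps\sqrt n}(f)-O(1/n).
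\]
Say that a heavy cluster $\mu_i$ is \emph{served} if $(\theta,b_i)\in\mathcal I$ for some $\theta$ within $\rho$ of $\mu_i$. A sample from a heavy cluster that is not served lands in $\mathcal I$ with probability $e^{-\Omega(n)}$. So the served clusters have total weight at least $\nu(\mathcal I)-O(1/n)$. By \eqref{eq:label}, if $\mu_i$ is served then $\lambda=b_i$ on \emph{every} element of $\Theta$ within $\rho$ of $\mu_i$.

\paragraph{The classifier.} Draw $n^2$ independent Brownian paths $G^{(s)}$ once and for all. Let $\hat f(z)$ be the majority of the labels $\lambda(\vartheta(\bar z,G^{(s)}))$, where $\bar z$ is $z$ rounded to the grid $n^{-1}\mathbb Z^n$. Let
\[
r_0=\frac{\eta\sqrt n}{4\sqrt T}\ge c_0\eps^6\sqrt n.
\]
Suppose that $\mu_i$ is served, $x$ is typical for $\mu_i$, and $|z-x|\le r_0$. Then $\bar z$ satisfies \eqref{eq:smooth} and lies within $n$ of the mean of $\mu_i$. By Hoeffding's inequality, the vote at $\bar z$ differs from $b_i$ with probability at most $e^{-n^2/8}$. There are at most $k(2n^2+1)^n$ such pairs $(i,\bar z)$. So with probability $1-e^{-\Omega(n^2)}$ all these votes are correct, and then
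\[
\err_{r_0}(\hat f)\le1-\nu(\mathcal I)+O(1/n)\le\inf_f\,\err_{\eps\sqrt n}(f)+O(1/n).
\]
This proves Theorem \ref{thm:main}. \qed

\medskip
The map $\vartheta$ was built without labels, so the proof also gives a clustering result. Suppose that the $k\le n^c$ clusters are all heavy and pairwise at Wasserstein distance at least $\eps\sqrt n$. Then, except with probability $e^{-\Omega(n)}$, two samples are mapped within $2\rho$ of each other if they come from the same cluster, and at least $8\rho$ apart if they do not. Such a mixture can thus be clustered in polynomial time, with no separation between means or covariances.

\section{Where cryptography takes over}\label{sec:hard}
The bound on the number of clusters is tight, by the construction of \cite{DNV}. There a sample with label $b$ is the encoding of $(s,F(s)\oplus b)$ under an efficiently decodable binary code of length $n$ and linear distance, where $s$ is uniform and $F$ is a pseudorandom function. A Euclidean perturbation of size $r$ changes at most $4r^2$ bits after rounding, so the key of $F$ gives an efficient maximally robust classifier. Now let $s$ have any length that is $\omega(\log n)$ and $o(n)$. The test seed is new except with negligible probability, so no efficient learner does noticeably better than chance. This task is a mixture of $2^{|s|+1}$ point masses. If one-way functions exist, a polynomial-time algorithm as in Theorem \ref{thm:main} is therefore impossible for every superpolynomial $k$.

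To see that the scale $\sqrt n$ matters, we use continuous learning with errors (CLWE), which Bruna, Regev, Song and Tang \cite{BRST} introduced and related to robust learning. Let $w$ be a hidden uniform unit vector in $\R^p$ and let $\gamma=2\sqrt p$. A sample is $(x,z)$, where $x$ has density $e^{-\pi|x|^2}$, $z=\gamma\ip{w,x}+e\bmod1$, and $e$ has density proportional to $e^{-4\pi e^2}$. The CLWE assumption says that no $\mathrm{poly}(p)$-time algorithm distinguishes such samples, with non-negligible advantage, from samples in which $z$ is uniform and independent of $x$. It follows from the worst-case quantum hardness of approximating lattice problems to within polynomial factors \cite{BRST}.

Let $\omega=2\pi\gamma$, and accept a sample with probability $(1+\omega^{-2}\cos2\pi z)/2$. If $z$ is uniform, the accepted $x$ is still Gaussian. Otherwise its density is proportional to
\[
e^{-\pi|x|^2}\big(1+\delta\cos(\omega\ip{w,x})\big),\qquad\delta=e^{-\pi/4}\omega^{-2}.
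\]
Fix $\zeta\in(0,1/2)$ and let $p=\lceil n^{\zeta/3}\rceil$. An example of class $1$ consists of $\lfloor n/p\rfloor$ independent blocks with this density, padded with Gaussian coordinates. An example of class $0$ has density $e^{-\pi|x|^2}$ on $\R^n$. With equal class weights, this family of tasks has the following properties.
\begin{enumerate}
\item[a.] Each class is a single cluster. Indeed, the Hessian of its potential is at least $(2\pi-2\delta\omega^2)I\succeq I$.
\item[b.] An efficiently computable classifier has error $o(1)$ at radius $n^{1/2-\zeta}$. Indeed, the sum of $\cos(\omega\ip{w,x})$ over the blocks is $\omega\sqrt{n/p}$-Lipschitz, and its means under the two classes differ by $\Omega(\delta n/p)$. By concentration, thresholding at the midpoint has error $o(1)$ at a radius $\Omega(\sqrt n/p^2)\ge n^{1/2-\zeta}$.
\item[c.] Under the CLWE assumption, no polynomial-time learner has non-negligible advantage over chance for a random $w$, even without perturbations. Indeed, the rejection step turns CLWE samples into this task, and it turns null samples into a task whose two classes are identical.
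\end{enumerate}
If CLWE is hard for time $2^{p^{\Omega(1)}}$, one can take $p$ polylogarithmic in $n$, and property b then holds at radius $\sqrt n/\mathrm{polylog}(n)$.

\begin{thebibliography}{99}\small
\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BDJKKV} A.~Bakshi, I.~Diakonikolas, H.~Jia, D.~Kane, P.~Kothari, and S.~Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. In \emph{STOC}, 2022.
\bibitem{BCM} A.~Bhagoji, D.~Cullina, and P.~Mittal. Lower bounds on adversarial robustness from optimal transport. In \emph{NeurIPS}, 2019.
\bibitem{BRST} J.~Bruna, O.~Regev, M.~J. Song, and Y.~Tang. Continuous LWE. In \emph{STOC}, 2021.
\bibitem{BLPR} S.~Bubeck, Y.~T. Lee, E.~Price, and I.~Razenshteyn. Adversarial examples from cryptographic pseudo-random generators. arXiv:1811.06418, 2018.
\bibitem{BPR} S.~Bubeck, E.~Price, and I.~Razenshteyn. Adversarial examples from computational constraints. arXiv:1805.10204, 2018.
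\bibitem{BS} S.~Bubeck and M.~Sellke. A universal law of robustness via isoperimetry. In \emph{NeurIPS}, 2021.
\bibitem{CDS} H.~Chen, Y.~Dong, S.~Shao, Z.~Hao, X.~Yang, H.~Su, and J.~Zhu. Diffusion models are certifiably robust classifiers. In \emph{NeurIPS}, 2024.
\bibitem{CRK} J.~Cohen, E.~Rosenfeld, and Z.~Kolter. Certified adversarial robustness via randomized smoothing. In \emph{ICML}, 2019.
\bibitem{DNV} A.~Degwekar, P.~Nakkiran, and V.~Vaikuntanathan. Computational limitations in robust classification and win-win results. In \emph{COLT}, 2019.
\bibitem{DKKPP} I.~Diakonikolas, D.~Kane, S.~Karmalkar, A.~Pensia, and T.~Pittas. List-decodable sparse mean estimation via difference-of-pairs filtering. In \emph{NeurIPS}, 2022.
\bibitem{Eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis}, 23, 2013.
\bibitem{FS} J.~Fox and B.~Sudakov. Dependent random choice. \emph{Random Structures \& Algorithms}, 38, 2011.
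\bibitem{Jackson} Gaussian-rate polynomial approximation for strongly log-concave measures. Preprint, arXiv:2612.44755.
\bibitem{GS} L.~Giraitis and D.~Surgailis. Multivariate Appell polynomials and the central limit theorem. In \emph{Dependence in Probability and Statistics}. Birkh\"auser, 1986.
\bibitem{HL} S.~Hopkins and J.~Li. Mixture models, robustness, and sum of squares proofs. In \emph{STOC}, 2018.
\bibitem{KL} B.~Klartag and J.~Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495, 2025.
\bibitem{KSS} P.~Kothari, J.~Steinhardt, and D.~Steurer. Robust moment estimation and improved clustering via sum of squares. In \emph{STOC}, 2018.
\bibitem{LMV} J.~Lange, C.~Marcussen, and A.~Vasilyan. Geometrically constrained learning I: Agnostically learning adversarially robust classifiers. arXiv:2611.27852, 2026.
\bibitem{Lehec} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Annales de l'IHP Probabilit\'es et Statistiques}, 49, 2013.
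\bibitem{LPDBP} A.~Li, M.~Prabhudesai, S.~Duggal, E.~Brown, and D.~Pathak. Your diffusion model is secretly a zero-shot classifier. In \emph{ICCV}, 2023.
\bibitem{MS} D.~Mikulincer and Y.~Shenfeld. The Brownian transport map. \emph{Probability Theory and Related Fields}, 190, 2024.
\bibitem{MiSp} J.~Mingo and R.~Speicher. Sharp bounds for sums associated to graphs of matrices. \emph{Journal of Functional Analysis}, 262, 2012.
\bibitem{YRWC} Y.-Y. Yang, C.~Rashtchian, Y.~Wang, and K.~Chaudhuri. Robustness for non-parametric classification: A generic attack and defense. In \emph{AISTATS}, 2020.
\end{thebibliography}

\end{document}
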